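# What Can a Linear Router Route? Trees, Queries and the Cost of Convex Regions in Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

A mixture-of-experts (MoE) router usually compares linear scores, so it is expected to work well when the regions favoring different experts have flat boundaries. We ask how many routed experts this takes when experts may be duplicated and some inputs may be misrouted. We first show that every Top-1 linear router with $N$ experts on $[0,1]^d$ agrees on most inputs with a balanced tree of hyperplane tests of depth $\log_2N+O(\log\log N)$. For a broad family of polyhedral partitions, we then determine the limiting routing error exactly. It is a staircase function of the router size, whose steps are the errors of optimal query algorithms. For an arbitrary partition, $v^{-\sqrt d-o(1)}$ experts suffice to route every input that is the center of an ellipsoid of volume $v$ inside its own region, and this exponent is exact when $d$ is a perfect square. Finally, there are partitions into $M$ convex regions, and inputs of bounded density, on which linear routers with $M^{d^{1/2-o(1)}}$ experts misroute 99% of the inputs, although $O(M)$ quadratic scores suffice.

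## 1 Introduction

Large neural networks commonly store many more parameters than they use on one input. The usual device is the mixture-of-experts layer (Jacobs et al., 1991; Shazeer et al., 2017), in which a router scores the experts and consults those that score highest. The experts may be elaborate, but the scores are typically affine functions of the input.

He et al. (2026) proposed judging a router by geometry. They divide the input space according to which expert is most accurate, and measure a gating class by how closely it reproduces this assignment. Their examples pair linear scores with flat boundaries and quadratic scores with curved ones. Their regionwise guarantees for linear gating assume that the regions are the cells on which one of several affine functions is largest. Such partitions are power diagrams (Aurenhammer, 1987), and a partition with flat boundaries need not be one.

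Other work on MoE approximation covers universality (Nguyen et al., 2016), granularity (Boix-Adserà and Rigollet, 2025), structured targets (Wang and E, 2025) and counts of linear regions (Su et al., 2026). The closest results to ours come from computational geometry and concern the exact separation of objects by recursive hyperplane cuts (Paterson and Yao, 1990). In three dimensions, a partition into $M$ convex cells can force $\Omega(M^{3/2})$ pieces (Hershberger and Suri, 2003). For partitions into boxes, Hershberger et al. (2005) proved an upper bound $O(M^{(d+1)/3})$, and a lower bound for axis-parallel cuts whose exponent tends to $(1+\sqrt5)/2$.

These lower bounds do not apply to routers. A router need not be recursive, may use soft weights, and may err on a set of small probability. It can also refine its partition by holding several copies of an expert, each with its own score. With enough copies it can approximate any partition. How many does it need, and do flat boundaries keep that number small?

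Our first contribution is structural. In fixed dimension, any linear router can be replaced on most inputs by a balanced tree of nearly the same size. Flat gating and the hierarchical gating of Jordan and Jacobs (1994) therefore approximate each partition equally well, up to logarithmic factors.

Our second contribution is an exact formula. We associate a sequence of polyhedral partitions with any function on a finite product set. The best routing error at every polynomial size converges to the error of an optimal query algorithm for that function.

Our third contribution identifies the worst case. Under an affine-invariant margin condition, the exponent governing router size is at most $\sqrt d$, and equals $\sqrt d$ when $d$ is a perfect square.

Our last contribution concerns partitions into $M$ convex regions. The worst-case cost of linear gating is $M^{d^{1/2+o(1)}}$, even when most inputs may be misrouted, while the cost of quadratic gating is $O(M)$.

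Section 1.1 defines the problem. Section 2 compares flat and hierarchical gating, Section 3 gives the exact formula, and Section 4 treats the worst case. Proofs are in the appendices.

**Notation.** We write $[N]=\{1,\dots,N\}$, and $\mu$ for Lebesgue measure. The width of a set $C$ in direction $u$ is $w_u(C)=\sup_{x,y\in C}u^\top(x-y)$. For a positive definite matrix $A$, we put $\|h\|_A^2=h^\top Ah$, and $\preceq$ is the semidefinite order. Ellipsoids are open. Unless stated otherwise, asymptotic notation treats $d$ as fixed.

### 1.1 Mathematical formulation of the routing problem

Let $\mathcal X=[0,1]^d$ be partitioned into measurable regions $\mathcal X_1,\dots,\mathcal X_M$, one for each expert. Let $r(x)$ be the index of the region containing $x$.

A **router with $N$ slots** consists of scores $s_1,\dots,s_N$, an expert for each slot, and an integer $K\in[N]$. Several slots may hold the same expert. Let $\mathcal T_K(x)$ contain the $K$ slots with the largest scores, with ties going to the smaller index. Expert $r$ receives the weight
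$$
g_r(x)=\frac{\sum_{j\in\mathcal T_K(x),\ j\text{ holds }r}e^{s_j(x)}}{\sum_{j\in\mathcal T_K(x)}e^{s_j(x)}}.
$$
The router is **Top-1** if $K=1$ and **dense** if $K=N$. It is **linear** if $s_j(x)=\beta_j^\top x+\alpha_j$, and **quadratic** if the scores have degree at most two. Our lower bounds allow arbitrary parameters. Our Top-1 constructions can be rescaled into any parameter box around the origin.

For an input $X\sim P_X$, the **misrouted mass** is
$$
\operatorname{err}(g)=\mathbb E\{1-g_{r(X)}(X)\}.
$$
The region-assignment loss of He et al. (2026, Section 5) is $\mathbb E\|g(X)-e_{r(X)}\|_2^2$, where $e_r$ is a standard basis vector. It lies between $\operatorname{err}(g)^2$ and $2\operatorname{err}(g)$.

Lower bounds on $\operatorname{err}$ also give lower bounds for prediction. With target $0$ and experts $1-\mathbf 1_{\mathcal X_r}$, the squared approximation risk is at least $\operatorname{err}(g)^2$.

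## 2 Flat versus hierarchical gating

### 2.1 Reduction to Top-1 routing

Soft weights give little advantage when the goal is to select the correct expert.

**Proposition 2.1.** *Let $g$ be a linear router with $N$ slots.*

*(i) If $g$ is dense, it is the expectation of a random Top-1 linear router with $N$ slots.*

*(ii) If every Top-1 linear router with $N$ slots has misrouted mass at least $\varepsilon>0$, then for any $K$,*
$$
\operatorname{err}(g)\ge\frac{\varepsilon}{4\log(4/\varepsilon)}.
$$

Part (i) is the classical Gumbel-max trick, and part (ii) uses a truncated version of it. It therefore suffices to prove lower bounds for $K=1$.

### 2.2 Linear routers as balanced trees

A **hyperplane tree** starts from $\mathcal X$, repeatedly cuts a node into two children by a hyperplane, and labels its leaves. It is **balanced** if every cut halves the volume of the node.

**Theorem 2.2.** *Let $0<\varepsilon<1$.*

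*(i) For every Top-1 linear router with $N$ slots, there is a balanced hyperplane tree that returns the winning slot outside a set of volume $\varepsilon$ and has depth at most*
$$
\log_2N+C\,d\log\frac{2d\log(4N)}{\varepsilon},
$$
*where $C$ is an absolute constant.*

*(ii) Every hyperplane tree with $N$ leaves agrees, outside a set of volume $\varepsilon$, with a Top-1 linear router with $N$ slots.*

For fixed $d$ and $\varepsilon$, the tree in (i) has $N(\log N)^{O(1)}$ leaves. No separation or shape condition is placed on the cells. The leading term $\log_2N$ is optimal, as $N$ parallel slabs of equal volume show.

The proof uses more than the convexity of the cells. Among the slots that win somewhere in a node, consider the two whose score difference varies most across it. Their difference gives a direction in which no cell extends far to both sides of any point of the node. A general convex partition has no such common direction, and Example 3.2 shows that the theorem fails for it.

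**Remark 2.3.** Exact point location among the hyperplanes $s_j=s_{j'}$ takes roughly $d\log N$ tests (Hopkins et al., 2020). In Theorem 2.2 the dimension enters additively, which keeps the number of leaves nearly linear. Approximate Voronoi diagrams (Har-Peled, 2001) also have nearly linear size, but they return an almost nearest site, which may be the wrong one on most inputs. Our use of symmetric neighborhoods inside a cell is borrowed from the Macbeath-region method; see Arya et al. (2017).

## 3 Exact routing error on striped partitions

Theorem 2.2 shows that a linear router acts as if it examined the input one direction at a time. We now use this to compute the best routing error on a family of partitions.

Fix a finite alphabet $\Sigma$ and affine maps $\ell_i(x)=u_i^\top x+b_i$ from $\mathcal X$ to $[0,1]$, for $i\in[m]$. Assume that any $d$ or fewer of the $u_i$ are linearly independent. Such maps exist for every $m$.

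Cut $[0,1]$ into $n$ equal intervals. A **coloring** assigns a letter of $\Sigma$ to each pair consisting of an index $i$ and an interval. An input $x$ then spells a word $\chi_n(x)\in\Sigma^m$, whose $i$th letter is the color of the interval containing $\ell_i(x)$. A function $F:\Sigma^m\to[M]$ defines the **striped partition**
$$
r(x)=F(\chi_n(x)).
$$

For a distribution $\nu$ on $\Sigma^m$, let $P_{n,\nu}$ draw $\sigma\sim\nu$ and then draw $X$ uniformly from $\{\chi_n=\sigma\}$. Let $\operatorname{qerr}_D(F,\nu)$ be the smallest probability of error in guessing $F(\sigma)$, for $\sigma\sim\nu$, after adaptively reading at most $D$ letters.

**Theorem 3.1.** *There is a sequence of colorings such that $\mu\{\chi_n=\sigma\}\to|\Sigma|^{-m}$ for each $\sigma$, with the following property. For every $F$, every $\nu$ and every $0\le a<d$, under $P_X=P_{n,\nu}$,*
$$
\lim_{n\to\infty}\ \inf_g\ \operatorname{err}(g)=\operatorname{qerr}_{\lfloor a\rfloor}(F,\nu),
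$$
*where the infimum is over Top-1 linear routers with at most $n^a$ slots. The same formula holds for dense linear routers.*

The densities of $P_{n,\nu}$ remain bounded as $n\to\infty$. When $\nu$ is uniform they converge uniformly to one, so the formula also holds with $P_X=\mu$.

Each factor of $n$ in the number of slots thus buys exactly one query, and intermediate sizes buy nothing. The proof treats a letter as read once the current node becomes thin in its direction. This device comes from the simulation theorems of communication complexity (Raz and McKenzie, 1999; Göös et al., 2017).

Two observations lead from striped partitions to convex ones.

- A **subcube of codimension $U$** is the set of words with $U$ prescribed letters. Its preimage under $\chi_n$ is a disjoint union of at most $n^U$ convex sets.
- Refining a partition cannot lower the best routing error, since slots can be relabeled by the coarser regions.

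**Example 3.2 (Boxes in four dimensions).** Take $d=m=4$, $\ell_i(x)=x_i$ and $\Sigma=\{0,1\}$. Following Savický (2002), let
$$
F(\sigma)=\mathbf 1\{2\sigma_1+\sigma_2+\sigma_3+\sigma_4\ge3\}.
$$
The subcubes $110{*}$, $1{*}10$, $10{*}1$ and ${*}111$ partition $F^{-1}(1)$, and their bitwise complements partition $F^{-1}(0)$. Their preimages divide $[0,1]^4$ into at most $8n^3$ boxes. Give each box its own expert.

Fixing any one letter of $F$ leaves a function of three letters with an odd number of ones. Two further queries can only compute a function with an even number of ones. Hence every three-query algorithm errs on at least two of the sixteen words.

By Theorem 3.1, for each $\delta>0$, every Top-1 or dense linear router with $n^{4-\delta}$ slots misroutes a fraction at least $1/8-o(1)$ of uniform inputs.

## 4 The worst-case cost of linear gating

### 4.1 Arbitrary regions: the exponent $\sqrt d$

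The interior loss of He et al. (2026) counts only inputs surrounded by a ball inside their own region. Linear gating is unaffected by affine changes of coordinates, so we replace balls by ellipsoids. This also accommodates long and thin regions.

**Definition 4.1.** The **$v$-interior** of a partition is the set of points $x$ that are centers of an ellipsoid of volume at least $v$ contained in $\mathcal X_{r(x)}$.

**Theorem 4.2.**

*(i) For every partition and every $0<v<1$, some Top-1 linear router with at most*
$$
v^{-\sqrt d}\exp\bigl\{C_d\sqrt{\log(e/v)}\bigr\}
$$
*slots routes every point of the $v$-interior correctly. Here $C_d$ depends only on $d$.*

*(ii) There is $\varepsilon_d>0$ with the following property. Fix $\varepsilon\in(0,1)$. As $v\to0$, there are partitions into two regions whose $v$-interiors have volume at least $1-\varepsilon$, and on which every linear router with $\operatorname{err}(g)\le\varepsilon_d$ under uniform inputs has at least*
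$$
v^{-d/\lceil\sqrt d\rceil+o(1)}
$$
*slots. This holds for every $K$.*

The two exponents coincide when $d$ is a perfect square, and they always differ by less than one. For comparison, an ellipsoid of volume $v$ can have thickness of order $v$, so a uniform grid gives only the exponent $d$.

Part (i) is modeled on the classical proof that query complexity is at most the square of certificate complexity (Buhrman and de Wolf, 2002). The ellipsoids play the role of certificates. They have no common axes, and the sharp exponent comes from a potential function on positive definite matrices.

### 4.2 Convex regions: linear versus quadratic scores

We now suppose that each region is convex, so that all boundaries are flat and any two regions are separated by a hyperplane.

**Theorem 4.3.** *Let $0<\varepsilon<1$.*

*(i) Every partition of $\mathcal X$ into $M$ convex regions is routed correctly, outside a set of volume $\varepsilon$, by a Top-1 linear router with $M^{\sqrt d+o(1)}$ slots. The same is achieved by a Top-1 quadratic router with at most $(1+4d^2/\varepsilon)^dM$ slots.*

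*(ii) Let $0<\gamma<1/2$ and let $d$ be sufficiently large in terms of $\gamma$ and $\varepsilon$. There is $B=B(d,\gamma,\varepsilon)$ such that, for all large $M$, some partition into $M$ convex regions and some input density with values in $[1/B,B]$ have the following property. Every linear router $g$ with at most $M^{d^\gamma}$ slots satisfies*
$$
\operatorname{err}(g)\ge
\begin{cases}
1-\varepsilon&\text{if $g$ is Top-1 or dense},\\
1/6&\text{for arbitrary $K$}.
\end{cases}
$$

Applying (i) with $\varepsilon/B$ shows that $O(M)$ quadratic scores solve the instances in (ii). Thus the advantage of quadratic gating can be an arbitrarily large power of $M$ without any curvature in the boundaries. A quadratic score can be positive on just one ellipsoid, so each region can be handled separately. Linear scores must jointly form one convex function, which forces the tree structure of Theorem 2.2.

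**Remark 4.4.** Normalized Gaussian kernels with a common bandwidth form a softmax of linear scores. The kernel gate of He et al. (2026) is therefore an average of dense linear routers with one slot per center. Our lower bounds apply to its number of centers, wherever they are placed.

## 5 Conclusions and outlook

### 5.1 Main conclusions

In fixed dimension, a partition has a small and accurate linear router exactly when it has a small and accurate hyperplane tree, up to logarithmic factors. Flat boundaries do not ensure this, even when every region is convex. The router-learning terms in the oracle inequalities of He et al. (2026) grow at least linearly with the number of slots, so the cost of duplication carries over to those guarantees.

### 5.2 Limitations and open questions

Theorem 2.2 is explicit in $d$, but Sections 3 and 4 are asymptotic and their constants grow rapidly with $d$. All results concern approximation and leave aside how the routers would be trained.

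Three quantitative questions remain. The exact exponent in Theorem 4.2 is not determined when $d$ is not a square. For convex regions, the upper and lower exponents differ by a factor $d^{o(1)}$. Finally, under uniform inputs, Theorem 4.3(ii) gives only a positive error depending on $d$. We do not know whether the same exponent holds there for an absolute constant error.

## References

Ambainis, A., Kokainis, M., and Kothari, R. (2016). Nearly optimal separations between communication (or query) complexity and partitions. *Computational Complexity Conference*.

Arya, S., da Fonseca, G. D., and Mount, D. M. (2017). Optimal approximate polytope membership. *SODA*.

Aurenhammer, F. (1987). Power diagrams: properties, algorithms and applications. *SIAM Journal on Computing*, 16.

Boix-Adserà, E. and Rigollet, P. (2025). The power of fine-grained experts: granularity boosts expressivity in mixture of experts. arXiv:2505.06839.

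Buhrman, H. and de Wolf, R. (2002). Complexity measures and decision tree complexity: a survey. *Theoretical Computer Science*, 288.

Göös, M., Pitassi, T., and Watson, T. (2017). Query-to-communication lifting for BPP. *FOCS*.

Har-Peled, S. (2001). A replacement for Voronoi diagrams of near linear size. *FOCS*.

He, S., Yang, B., Hu, J., Gao, Z., and Yang, Y. (2026). Towards a statistical understanding of mixture-of-experts. arXiv:2609.03501.

Hershberger, J. and Suri, S. (2003). Binary space partitions for 3D subdivisions. *SODA*.

Hershberger, J., Suri, S., and Tóth, C. D. (2005). Binary space partitions of orthogonal subdivisions. *SIAM Journal on Computing*, 34.

Hopkins, M., Kane, D., Lovett, S., and Mahajan, G. (2020). Point location and active learning: learning partitions almost optimally. *FOCS*.

Jacobs, R. A., Jordan, M. I., Nowlan, S. J., and Hinton, G. E. (1991). Adaptive mixtures of local experts. *Neural Computation*, 3.

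John, F. (1948). Extremum problems with inequalities as subsidiary conditions. *Studies and Essays Presented to R. Courant*.

Jordan, M. I. and Jacobs, R. A. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation*, 6.

Kothari, R. (2015). Nearly optimal separations between communication (or query) complexity and partitions. arXiv:1512.01210.

Nguyen, H. D., Lloyd-Jones, L. R., and McLachlan, G. J. (2016). A universal approximation theorem for mixture-of-experts models. *Neural Computation*, 28.

Paterson, M. S. and Yao, F. F. (1990). Efficient binary space partitions for hidden-surface removal and solid modeling. *Discrete & Computational Geometry*, 5.

Raz, R. and McKenzie, P. (1999). Separation of the monotone NC hierarchy. *Combinatorica*, 19.

Savický, P. (2002). On determinism versus unambiguous nondeterminism for decision trees. ECCC TR02-009.

Shazeer, N. et al. (2017). Outrageously large neural networks: the sparsely-gated mixture-of-experts layer. *ICLR*.

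Su, Y., Tang, H., Gong, Z., and Liu, Y. (2026). Sparsity is combinatorial depth: quantifying MoE expressivity via tropical geometry. arXiv:2602.03204.

Wang, M. and E, W. (2025). On the expressive power of mixture-of-experts for structured complex tasks. arXiv:2505.24205.

## Appendix A. Proofs for Section 2

### A.1 Auxiliary lemmas

**Lemma A.1.** *Let $X$ be uniform on a bounded convex set $C$ of positive volume, and let $u\ne0$. The density of $u^\top X$ is at most $d/w_u(C)$. In particular, a subset with half the volume of $C$ has width at least $w_u(C)/(2d)$ in direction $u$.*

*Proof.* We may assume $\|u\|_2=1$. Suppose that a section of $C$ orthogonal to $u$ has $(d-1)$-volume $a$. The closure of $C$ contains the two cones over this section with apexes at extreme points in the directions $\pm u$. Hence $\mu(C)\ge a\,w_u(C)/d$. ∎

**Lemma A.2.** *Let convex sets $C_1,\dots,C_L$ have union $\mathcal X$ and total volume at most $\Lambda$. Let $0<\varepsilon<1$.*

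*(a) Outside a set of volume $\varepsilon$, every point is the center of an ellipsoid that lies in some $C_l$ and has volume at least*
$$
\frac{\varepsilon}{2L}\Bigl(\frac{\varepsilon}{2d^2\Lambda}\Bigr)^d.
$$

*(b) All of $\mathcal X$ except a set of volume $\varepsilon$ is covered by at most $L(1+4d^2\Lambda/\varepsilon)^d$ ellipsoids, each lying in some $C_l$.*

*Proof.* Discard the sets of volume below $\varepsilon/(2L)$, losing volume at most $\varepsilon/2$. For each remaining set $C$, the theorem of John (1948) gives a point $z$ and a centered ellipsoid $E$ with $z+E\subseteq C\subseteq z+d\bar E$.

Put $t=\varepsilon/(2d\Lambda)$ and $C'=(1-t)C+tz$. Then $\mu(C\setminus C')\le dt\,\mu(C)$, and these losses total at most $\varepsilon/2$. By convexity, $x+tE\subseteq C$ for each $x\in C'$. Since $\mu(tE)\ge(t/d)^d\mu(C)$, this proves (a).

For (b), take a maximal subset of $C'$ with pairwise distances at least $t$ in the norm whose unit ball is $E$. By comparing volumes, it has at most $(1+2d/t)^d$ points. The translates of $tE$ centered at these points cover $C'$. ∎

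**Lemma A.3.** *Attach an affine function $\psi_\omega$ to each non-root node $\omega$ of a finite rooted tree, and let $\delta>0$. There are affine scores on the leaves with the following property. If a leaf has maximal score at $x\in\mathcal X$, then every non-root node $\omega$ on its path satisfies $\psi_\omega(x)\ge\psi_{\omega'}(x)-\delta$ for all siblings $\omega'$.*

*Proof.* Give the leaf with path $\omega_1,\omega_2,\dots$ the score $\sum_t\eta^t\psi_{\omega_t}$. Let $A$ bound all $|\psi_\omega|$ on $\mathcal X$. If the inequality fails at depth $t$, each leaf below $\omega'$ has a score larger by at least $\eta^t\{\delta-2A\eta/(1-\eta)\}$. This is positive for small $\eta>0$. ∎

### A.2 Proof of Proposition 2.1

Let $Z_1,\dots,Z_N$ be independent standard exponential variables.

**For part (i),** use the scores $s_j-\log Z_j$. The winner at $x$ minimizes $Z_je^{-s_j(x)}$, so it equals $j$ with probability proportional to $e^{s_j(x)}$.

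**For part (ii),** let $a=\log(4/\varepsilon)$ and use the scores $s_j-\log\max\{Z_j,a/K\}$. Fix $x$ and write $\mathcal T=\mathcal T_K(x)$. For every $j\in[N]$ put
$$
p_j=\frac{e^{s_j(x)}}{\sum_{l\in\mathcal T}e^{s_l(x)}},\qquad V_j=\frac{p_j}{\max\{Z_j,a/K\}}.
$$
The winner maximizes $V_j$. Consider three events.

1. Some $j\in\mathcal T$ has $Z_j\le a/K$. This fails with probability $e^{-a}$. When it holds, each $l\notin\mathcal T$ has $V_l\le Kp_l/a\le V_j$, and equality throughout forces $j<l$. So the winner lies in $\mathcal T$.
2. Some $j\in\mathcal T$ with $p_j\ge1/(2K)$ has $Z_j\le2ap_j$, and hence $V_j\ge1/(2a)$. These slots have total weight at least $1/2$, so this fails with probability at most $e^{-a}$.
3. Every $j\in\mathcal T$ holding a wrong expert has $Z_j>2ap_j$, and hence $V_j<1/(2a)$. This fails with probability at most $2a\{1-g_{r(x)}(x)\}$.

When all three hold, the winner is correct. Averaging over $X$ and the $Z_j$ gives
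$$
\varepsilon\le2a\operatorname{err}(g)+2e^{-a}=2a\operatorname{err}(g)+\varepsilon/2.\qquad∎
$$

### A.3 Proof of Theorem 2.2

**For part (i),** call the set on which a slot wins its *cell*. The cells are convex and partition $\mathcal X$. Let $T$ be a positive integer with
$$
2^T>\frac{4N}{\varepsilon}\Bigl(\frac{32d^3T}{\varepsilon^2}\Bigr)^d.\tag{A.1}
$$

We first check that $T$ can be chosen within the stated bound. Put $A=2d\log(4N)/\varepsilon\ge2$ and $T=\lceil\log_2N+cd\log_2A\rceil$. Then $T\le(c+2)A^2$, so the right side of (A.1) is at most $N\{128(c+2)A^6\}^d$. The left side is at least $NA^{cd}$, which is larger for a large absolute constant $c$.

*Construction.* For a node $C$, let $J(C)$ be the set of slots that win somewhere in $C$. If $|J(C)|=1$, stop and return that slot. Otherwise, if $C$ has depth $T$, stop and return any slot.

In the remaining case choose $a,b\in J(C)$ to maximize $w_{\beta_a-\beta_b}(C)$, and put $u=\beta_a-\beta_b$. Two distinct slots with equal slopes cannot both win, so $u\ne0$. Cut $C$ at the median of $u^\top x$.

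*The direction $u$ suits every cell.* Let $x\in C$ have winner $j$, and suppose that $x+h$ and $x-h$ both lie in the cell of $j$. For any $l\in J(C)$, the affine function $s_j-s_l$ is nonnegative at $x\pm h$ and nonpositive somewhere in $C$. Therefore
$$
|(\beta_j-\beta_l)^\top h|\le(s_j-s_l)(x)\le w_{\beta_j-\beta_l}(C)\le w_u(C).
$$
Taking $l=a$ and $l=b$ gives
$$
|u^\top h|\le2w_u(C).\tag{A.2}
$$

*The error.* By Lemma A.2(a), outside a set of volume $\varepsilon/2$, each $x$ is the center of an ellipsoid $x+E_x$ inside its cell with
$$
\mu(E_x)\ge v:=\frac{\varepsilon}{4N}\Bigl(\frac{\varepsilon}{4d^2}\Bigr)^d.
$$
Put $\theta=\varepsilon/(8dT)$. Say that $x\in C$ is close to the cut of $C$ if $u^\top x$ is within $2\theta w_u(C)$ of the median. By Lemma A.1, such points form a fraction at most $4d\theta$ of $C$. Over all $T$ levels they have volume at most $\varepsilon/2$.

Let $x$ avoid both exceptional sets. By (A.2), no cut on its path meets $x+\theta E_x$. Every node on the path therefore has volume at least $\theta^dv$, which exceeds $2^{-T}$ by (A.1). The path must stop before depth $T$, and so it returns the winning slot.

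**For part (ii),** at a node with test $\psi(x)\ge0$, attach $\psi$ and $-\psi$ to the two children. The router of Lemma A.3 follows the tree unless $|\psi(x)|\le\delta/2$ for some test. The volume of this set tends to zero with $\delta$. ∎

## Appendix B. Proofs for Section 3

### B.1 Choice of the colorings

Write $w_i=w_{u_i}$, and set
$$
k=\lceil\log^3n\rceil,\qquad W=\frac{8m^2k^2}{n},\qquad\delta_n=k^{-1/4}+\frac dk.
$$
For $J\subseteq[m]$ and $\sigma\in\Sigma^m$, define
$$
\phi_{J,\sigma}(x)=\mathbf 1\{\chi_n(x)=\sigma\}-|\Sigma|^{-|J|}\,\mathbf 1\{\chi_n(x)\text{ agrees with }\sigma\text{ outside }J\}.
$$
The next lemma says that, on a convex set, the letters in the wide directions are nearly uniform and nearly independent of the other letters.

**Lemma B.1.** *For all large $n$ there is a coloring such that*
$$
\Bigl|\int_C\phi_{J,\sigma}\,d\mu\Bigr|\le\delta_n\mu(C)
$$
*for all $J$, all $\sigma$, and every convex $C\subseteq\mathcal X$ with $w_i(C)\ge W$ for all $i\in J$.*

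*Proof.* Choose all colors independently and uniformly. Consider a progression $y+th$, $t\in[k]$, inside $\mathcal X$, with $|u_i^\top h|\ge2/n$ for $i\in J$. For each $i\in J$ its points fall in distinct intervals.

Condition on the colors with indices outside $J$. The variables $\phi_{J,\sigma}(y+th)$ are then independent and centered, and each ranges over an interval of length at most one. By Hoeffding's inequality,
$$
\Bigl|\frac1k\sum_{t=1}^k\phi_{J,\sigma}(y+th)\Bigr|\le k^{-1/4}\tag{B.1}
$$
except with probability $2e^{-2\sqrt k}$.

The left side depends on $(y,h)$ only through the intervals visited. For each $i$, these are determined by the position of $(\ell_i(y),u_i^\top h)$ relative to $k(n+1)$ lines in the plane. There are thus $O((kn)^{2m})$ possibilities in all. Since $\sqrt k/\log n\to\infty$, a union bound gives a coloring for which (B.1) holds for every such progression, every $J$ and every $\sigma$.

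Now let $C$ be as in the statement. For $i\in J$, choose $h_i\in C-C$ with $u_i^\top h_i\ge W/2$. Let
$$
h_0=\frac1m\sum_{i\in J}\xi_ih_i,
$$
where the $\xi_i$ are independent and uniform on $[-1,1]$. Then $h_0\in C-C$, and for $i\in J$ the variable $u_i^\top h_0$ has density at most $m/W$. Its absolute value is below $W/(4m^2)$ with probability at most $1/(2m)$. We may therefore fix $h_0$ with $|u_i^\top h_0|\ge W/(4m^2)$ for all $i\in J$.

Put $h=h_0/k^2$, so that $|u_i^\top h|\ge2/n$ for $i\in J$. Write $h_0=p-q$ with $p,q\in C$, and let $C'=(1-1/k)C+q/k$. For each $t\in[k]$, the set $C'+th$ lies in $C$ and omits at most a fraction $d/k$ of its volume. Integrating (B.1) over $y\in C'$ and using $|\phi_{J,\sigma}|\le1$ proves the lemma. ∎

### B.2 Proof of Theorem 3.1

Use the colorings of Lemma B.1. Taking $C=\mathcal X$ and $J=[m]$ gives $\mu\{\chi_n=\sigma\}\to|\Sigma|^{-m}$. Hence $P_{n,\nu}$ is well defined for large $n$ and has uniformly bounded density. Put $D=\lfloor a\rfloor$, so that $a<D+1\le d$.

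**Upper bound.** Take an optimal algorithm of depth $D$. Replace each query to letter $i$ by the parallel cuts that locate $\ell_i(x)$ among the $n$ intervals. The resulting tree has at most $n^D$ leaves and error $\operatorname{qerr}_D(F,\nu)$.

Theorem 2.2(ii) approximates this tree arbitrarily well by a Top-1 router. To obtain a dense router, delete slots that repeat an earlier score and multiply the remaining scores by a large constant.

**Lower bound.** By Proposition 2.1(i), it suffices to consider a sequence of Top-1 routers with at most $n^a$ slots. Apply Theorem 2.2(i) with $\varepsilon=1/\log n$. This gives balanced trees whose errors differ from those of the routers by $o(1)$, and whose nodes all have volume at least $n^{-a-o(1)}$.

Follow an input down its tree. Say that index $i$ is *exposed* at the first node $C$ on the path with $w_i(C)<2dW$. For large $n$, nothing is exposed at the root. List the indices in order of exposure, breaking ties by index.

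The list has length at most $D$. Indeed, any $D+1$ of the $u_i$ are linearly independent. A node at or below $D+1$ exposures would therefore have volume $O(W^{D+1})=n^{-D-1+o(1)}$, which is too small.

For a list $\pi$, let $A_\pi$ be the set of inputs whose list begins with $\pi$. Let $A_{\pi;r}$ be the set of inputs whose list equals $\pi$ and whose leaf returns expert $r$. Writing $\pi i$ for $\pi$ followed by $i$, we have the disjoint union
$$
A_\pi=\bigcup_{i\notin\pi}A_{\pi i}\ \cup\ \bigcup_rA_{\pi;r}.\tag{B.2}
$$

Each set on the right is a disjoint union of nodes in which every index outside $\pi$ has width at least $W$. For $A_{\pi;r}$, take the corresponding leaves. For $A_{\pi i}$, take the nodes at which $i$ is exposed directly after $\pi$. At the parent of such a node, every index outside $\pi$ had width at least $2dW$, and Lemma A.1 applies because the cut is balanced.

Pass to a subsequence along which the errors tend to their lower limit and all the following limits exist:
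$$
p_\pi(\sigma)=\lim\mu(A_\pi\mid\chi_n=\sigma),\qquad
p_{\pi;r}(\sigma)=\lim\mu(A_{\pi;r}\mid\chi_n=\sigma).
$$
Apply Lemma B.1 to the nodes just described, with $J$ the complement of $\pi$, and sum. This shows that $p_{\pi i}(\sigma)$ and $p_{\pi;r}(\sigma)$ depend only on the letters of $\sigma$ indexed by $\pi$. Moreover, $p_\emptyset=1$, and (B.2) gives
$$
p_\pi=\sum_{i\notin\pi}p_{\pi i}+\sum_rp_{\pi;r}.
$$

These identities define a randomized query algorithm. Having read the letters in $\pi$, it reads letter $i$ with probability $p_{\pi i}/p_\pi$, or stops and returns $r$ with probability $p_{\pi;r}/p_\pi$. It makes at most $D$ queries. On input $\sigma$ it returns $r$ with probability $\sum_\pi p_{\pi;r}(\sigma)$, so its error under $\nu$ equals the limiting error of the trees.

A randomized algorithm is a mixture of deterministic ones. This error is therefore at least $\operatorname{qerr}_D(F,\nu)$. ∎

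## Appendix C. Proofs for Section 4

### C.1 Proof of Theorem 4.2(i)

Rescale so that $\mathcal X$ lies in the unit ball. This changes $v$ by a factor depending only on $d$. Let $P$ be the $v$-interior, which we may assume is nonempty. For $x\in P$, write its ellipsoid as $\{y:\|y-x\|_{A_x}<1\}$. Then $A_x\succeq I$ and $\det A_x=O(v^{-2})$. Set
$$
\rho=\log(e/v),\qquad\tau=6+\sqrt\rho,\qquad\lambda=e^\tau,\qquad B_x=8\lambda A_x.
$$
For $Q\succeq I$, define the *progress* of $x$ by
$$
p_x(Q)=\log\det\bigl\{2(B_x^{-1}+Q^{-1})^{-1}\bigr\}.
$$
The matrix in braces lies between $I$ and $2B_x$. Hence $0\le p_x(Q)\le\bar p$ for some $\bar p=2\rho+O(\sqrt\rho)$.

**Step 1: a tree of subsets.** A node is a pair $(S,Q)$, where $S\subseteq P$ lies in a ball of radius $\sqrt2$ for $\|\cdot\|_Q$. The root is $(P,I)$. A node is a leaf if $r$ is constant on $S$.

At any other node, choose a pivot $x\in S$ with $p_x(Q)\le\inf_{y\in S}p_y(Q)+1$. Diagonalize simultaneously, writing $Q=G^\top G$ and $B_x=G^\top\operatorname{diag}(b_j)G$. For $0\le s\le\tau$, put
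$$
q_j(s)=\max\{1,\min(b_j,e^s)\},\qquad Q_s=G^\top\operatorname{diag}(q_j(s))G,
$$
and let $Q'=Q_\tau$. Comparing diagonal entries gives
$$
Q\preceq Q_s\preceq\lambda Q,\qquad(Q')^{-1}\preceq B_x^{-1}+\lambda^{-1}Q^{-1}.\tag{C.1}
$$

Take a maximal set of points $z_l\in S$ with pairwise $Q'$-distances greater than one. The children are the pairs $(S_l,Q')$, where
$$
S_l=\{y\in S:\|y-z_l\|_{Q'}^2\le2\}.
$$
The $Q'$-balls of radius $1/2$ around the $z_l$ are disjoint and lie in a $Q$-ball of radius $2$. The number of children is therefore at most
$$
4^d\sqrt{\det Q'/\det Q}.\tag{C.2}
$$

**Step 2: points of the other regions make progress.** Let $y\in S$ with $r(y)\ne r(x)$. The ellipsoids of $x$ and $y$ are disjoint, so a separating hyperplane gives $u\ne0$ with
$$
\|u\|_{A_x^{-1}}+\|u\|_{A_y^{-1}}\le u^\top(y-x)\le\sqrt8\,\|u\|_{Q^{-1}}.
$$
Thus $u^\top B_x^{-1}u$ and $u^\top B_y^{-1}u$ are both at most $\lambda^{-1}u^\top Q^{-1}u$.

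Put $H=B_y^{-1}+Q^{-1}$ and $H'=B_y^{-1}+(Q')^{-1}$. By (C.1), we have $H'\preceq H$ and $u^\top H'u\le(3/\lambda)u^\top Hu$. All eigenvalues of $H^{-1/2}H'H^{-1/2}$ are therefore at most one, and the smallest is at most $3/\lambda$. Hence
$$
p_y(Q')\ge p_y(Q)+\tau-\log3.\tag{C.3}
$$

Define the *level* of an internal node by
$$
\kappa=\inf\bigl\{\max(p_y(Q),p_{y'}(Q)):\ y,y'\in S,\ r(y)\ne r(y')\bigr\}\in[0,\bar p].
$$
By the choice of pivot, $p_x(Q)\le\kappa+1$. Also, whenever $r(y)\ne r(x)$,
$$
p_y(Q)\ge\max(p_x(Q),p_y(Q))-1\ge\kappa-1.
$$
Every pair with different labels contains such a point $y$. By (C.3), each internal child has level at least $\kappa+\tau-3$.

If a path has $T$ internal nodes with levels $\kappa_1,\dots,\kappa_T$, it follows that
$$
T\le1+\frac{\bar p}{\tau-3}=O(\sqrt\rho),\qquad
\sum_{t=1}^T\kappa_t\le\bar p+\frac{\bar p^{\,2}}{2(\tau-3)}.\tag{C.4}
$$
In particular, the tree is finite.

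**Step 3: a matrix potential.** Let $\Phi(Q)=\operatorname{tr}\{(\log Q)^2\}$. We claim that
$$
\Phi(Q')-\Phi(Q)\le2\tau\{p_x(Q)+d\tau\}.\tag{C.5}
$$

The path $Q_s$ is continuous, and except at finitely many $s$ its derivative is
$$
\dot Q_s=G^\top\operatorname{diag}\bigl(q_j(s)\mathbf 1\{b_j>e^s\}\bigr)G.
$$
The matrix $\operatorname{diag}(q_j(s))^{1/2}GQ_s^{-1/2}$ is orthogonal. Hence $\Pi=Q_s^{-1/2}\dot Q_sQ_s^{-1/2}$ is an orthogonal projection.

Choose an orthonormal basis $\{y_l\}$ of the range of $\Pi$ consisting of eigenvectors of $\Pi Q_s\Pi$. Differentiating the trace and applying Jensen's inequality gives
$$
\frac12\frac{d}{ds}\Phi(Q_s)=\operatorname{tr}(\Pi\log Q_s)=\sum_ly_l^\top(\log Q_s)y_l\le\sum_l\log(y_l^\top Q_sy_l).
$$
The numbers $y_l^\top Q_sy_l$ are the nonzero eigenvalues of $\Pi Q_s\Pi$. They are therefore also the nonzero eigenvalues of $Q_s^{1/2}\Pi Q_s^{1/2}=\dot Q_s$.

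Let $R=2(B_x^{-1}+Q_s^{-1})^{-1}$. Comparing diagonal entries shows that $R\succeq\dot Q_s$, and we also have $R\succeq I$. By monotonicity of ordered eigenvalues, the product of the nonzero eigenvalues of $\dot Q_s$ is at most $\det R$. Consequently,
$$
\frac12\frac{d}{ds}\Phi(Q_s)\le p_x(Q_s)\le p_x(Q)+d\tau,
$$
where the last inequality uses $Q_s\preceq\lambda Q$. Integrating over $[0,\tau]$ proves (C.5).

**Step 4: counting leaves.** Sum (C.5) along a path, starting from $\Phi(I)=0$, and use (C.4). At every leaf,
$$
\Phi(Q)\le2\tau\sum_{t=1}^T(\kappa_t+1+d\tau)\le4\rho^2+O(\rho^{3/2}).
$$
The Cauchy–Schwarz inequality now gives
$$
\log\det Q\le\sqrt{d\,\Phi(Q)}\le2\sqrt d\,\rho+O(\sqrt\rho).
$$

Walk down the tree, choosing a child uniformly at each step. By (C.2), a leaf of depth $T$ with matrix $Q$ is reached with probability at least $4^{-dT}(\det Q)^{-1/2}$. These probabilities sum to one, so there are at most $\exp\{\sqrt d\,\rho+O(\sqrt\rho)\}$ leaves.

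**Step 5: the router.** Attach to the child $(S_l,Q')$ the affine function
$$
y\mapsto\|y\|_{Q'}^2-\|y-z_l\|_{Q'}^2,
$$
and apply Lemma A.3 with $\delta=1$. Each $y\in S$ is within $Q'$-distance one of some $z_l$. If the winning path at $y$ passes through $(S,Q)$, it therefore continues to a child whose set contains $y$.

By induction, each $y\in P$ belongs to the set of its winning leaf. Assign to each leaf the expert common to its points. ∎

### C.2 Proof of Theorem 4.2(ii)

Let $k=\lceil\sqrt d\rceil$ and $m=k^2\ge d$. View a word in $\{0,1\}^m$ as a $k\times k$ array, and let $F$ indicate that some column consists entirely of ones. Consider the striped partitions of Theorem 3.1.

The set $F^{-1}(1)$ is a union of $k$ subcubes of codimension $k$, one for each column. The set $F^{-1}(0)$ is a union of $k^k$ such subcubes, one for each choice of a zero in every column. The two regions are thus unions of $O(n^k)$ convex sets with total volume at most $k+k^k$.

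By Lemma A.2(a), the $v$-interior has volume at least $1-\varepsilon$ whenever $v\le cn^{-k}$, where $c=c(d,\varepsilon)>0$. Take $n=\lfloor(c/v)^{1/k}\rfloor$.

Computing $F$ requires all $m$ queries. Indeed, answer each query with one, unless it is the last unread entry of its column, in which case answer zero. The value of $F$ stays undetermined until the final query. Thus $\operatorname{qerr}_{d-1}(F,\nu)\ge2^{-m}$ for uniform $\nu$.

Fix $a<d$. By Theorem 3.1, for large $n$, every Top-1 linear router with at most $n^a$ slots has error at least $2^{-m-1}$ under $\mu$. Proposition 2.1(ii) gives $\varepsilon_d>0$, independent of $a$ and $K$, such that every linear router of this size has error greater than $\varepsilon_d$. Since $a<d$ was arbitrary, at least $n^{d-o(1)}=v^{-d/k+o(1)}$ slots are needed. ∎

### C.3 Proof of Theorem 4.3

**For part (i),** Lemma A.2(a) shows that the $v$-interior has volume at least $1-\varepsilon$ for $v=c(d,\varepsilon)/M$. Theorem 4.2(i) then gives the linear router.

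For the quadratic router, use one slot for each ellipsoid $\{x:\|x-z\|_A<1\}$ of Lemma A.2(b). Give it the score $1-\|x-z\|_A^2$ and the expert of the region containing the ellipsoid. At a covered input the largest score is positive. The winning ellipsoid then contains the input, so its expert is correct.

**For part (ii),** we may assume $\varepsilon\le0.01$. We use the following result (Kothari, 2015, Theorem 9; Ambainis et al., 2016).

> For each integer $j\ge0$ there are total Boolean functions $F_t$, indexed by $t\to\infty$, with two properties. Every randomized algorithm computing $F_t$ with error at most $1/3$ on each input needs at least $t^{2j+1-o(1)}$ queries. The domain of $F_t$ has a partition into subcubes of codimension at most $t^{j+1+o(1)}$, on each of which $F_t$ is constant.

Fix $\gamma<\gamma'<1/2$. Since $(j+1)/(2j+1)\to1/2$, for every large $d$ there is a function $F$ that needs at least $d$ randomized queries and has such a partition with codimension at most $U\le d^{1-\gamma'}$.

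By the minimax theorem, some distribution $\nu$ satisfies $\operatorname{qerr}_{d-1}(F,\nu)>1/3$. By continuity, we may take $\nu$ to have full support.

Choose $b$ with $(2/3)^b<\varepsilon$. Let $F^b$ return the values of $F$ on $b$ independent inputs, with joint law $\nu^b$. We claim that
$$
\operatorname{qerr}_{d-1}(F^b,\nu^b)\ge1-(2/3)^b>1-\varepsilon.\tag{C.6}
$$

This follows from a standard product argument. Run a deterministic algorithm of depth $d-1$. At each stage, let $S_l$ be the best conditional probability of guessing the $l$th value when at most $d-1$ queries in total may be made to that input. The inputs remain independent given the answers, so $\prod_lS_l$ is a supermartingale. It starts at no more than $(2/3)^b$, and at termination it bounds the conditional probability of success. This proves (C.6).

The product of the $b$ subcube partitions has codimension at most $bU$. The striped partition of $F^b$ therefore has a refinement into at most $C_0n^{bU}$ convex regions, where $C_0$ does not depend on $n$.

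Given a large $M$, let $n$ be the largest integer with $C_0n^{bU}\le M$, and cut regions further until there are exactly $M$. For $d$ large in terms of $\gamma$ and $\varepsilon$, we have $bUd^\gamma<d-1$. Hence $M^{d^\gamma}\le n^{d-1}$ for all large $M$.

Take $P_X=P_{n,\nu^b}$. Because $\nu$ has full support, its density lies in $[1/B,B]$ for large $n$, with $B$ independent of $n$. Theorem 3.1 with $a=d-1$, together with (C.6), gives $\operatorname{err}(g)\ge1-\varepsilon$ for Top-1 and dense routers.

For arbitrary $K$, Proposition 2.1(ii) gives
$$
\operatorname{err}(g)\ge\frac{0.99}{4\log(4/0.99)}>\frac16.\qquad∎
$$
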